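# One Residual Suffices: A Short Proof of the Residual Criterion for Conditional Independence

Claude

*Autonomous unpublished manuscript*

When can a conditional independence test be replaced by an independence test on regression residuals? Theorem 4.1 of Flaxman, Neill, and Smola says that the two hypotheses are equivalent under the Markov condition, faithfulness, and additive noise. Its proof runs through three cases and two subcases, adding the residuals to the causal graph differently in each case. We give a proof that uses one elementary identity and one observation about the graph for each direction. The statement needs a clarification. The original proof applies faithfulness to the residuals as well as to the observed variables, and we show that the reverse implication is false if faithfulness covers only the observed variables. We prove the forward implication from the assumptions on the observed variables alone, and the reverse implication from the assumptions that the original proof places on the residuals. We also show that no valid reading of the theorem covers more distributions.

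**Key Words and Phrases:** Conditional independence, regression residuals, faithfulness, additive noise, causal inference

## 1. INTRODUCTION

A familiar way to control for a variable $Z$ is to regress it out. Given $X$ and $Y$, we form the residuals

$$A := X-\mathbf E[X|Z] \quad\text{and}\quad B := Y-\mathbf E[Y|Z]$$

and ask whether they are independent. Flaxman et al. [2015, Theorem 4.1] justify this procedure by the equivalence

$$X\perp\!\!\!\perp Y\mid Z \iff A\perp\!\!\!\perp B. \tag{1}$$

They assume the Markov condition, faithfulness, and additive noise in those of $X,Y$ that are caused by $Z$. A small example shows that it matters which variables the faithfulness assumption covers.

*Example 1.1.* Let $X,Y,N$ be independent standard normal variables, and put $Z=XY+N$. The causal graph is

$$X\longrightarrow Z\longleftarrow Y.$$

The triples $(X,Y,Z)$ and $(-X,-Y,Z)$ have the same law, so $\mathbf E[X|Z]=\mathbf E[Y|Z]=0$. The residuals $A=X$ and $B=Y$ are therefore independent. Yet the law of $(X,Y,Z)$ is Markov and faithful to this graph, as we check in Section 5.1. In particular, $X$ and $Y$ are dependent given $Z$.

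So (1) cannot be proved if faithfulness concerns $X,Y,Z$ only. The proof of Flaxman et al. uses it more widely: it makes the residuals vertices of the graph and infers their dependence from their d-connection. We state this use explicitly and give a short proof of the theorem so understood.

## 2. CONTRIBUTIONS

### 2.1. Approach

Both directions of our proof pass through a statement about a single residual,

$$A\perp\!\!\!\perp (Y,Z), \tag{2}$$

or through its mirror image $B\perp\!\!\!\perp(X,Z)$. Statement (2) implies both sides of (1) for elementary reasons. It remains to reach (2) from each side:

1. If $Z$ separates $X$ from $Y$, then one of the two is a child of $Z$ or is isolated. Its residual is independent of $Z$.
2. If $A$ shares no ancestor with $B$, then it shares none with the parents $Y,Z$ of $B$.

These two observations replace the enumeration of graphs and the tracing of paths through each enlarged graph. They also show where each assumption is needed. The forward direction uses no enlarged graph, and the reverse direction uses no additive noise.

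The whole proof is in Section 4.1. Sections 4.2 and 5 serve only to show that it has full strength.

### 2.2. Related Work

The theorem and the idea of treating residuals as vertices are due to Flaxman et al. [2015]. We know of no other proof at their level of generality. Earlier, Ramsey [2014] argued for (1) in additive models and noted that the reverse implication needs an assumption against cancellation.

Condition (2) is not new. Grosse-Wentrup et al. [2016] use it as a sufficient condition for conditional independence, and H. Zhang et al. [2017] use a closely related condition. The identity that opens our proof is an instance of the standard rules of conditional independence [Dawid 1979]. Our contribution is to derive both directions of the theorem through it.

Short proofs of (1) are known when the pair $(A,B)$ is jointly independent of $Z$ [Duong and Nguyen 2022, Lemma 1; Behnam and Wang 2026, Lemma 2]. They do not give the present theorem, which allows a residual to depend on $Z$, as $B$ may in the chain $Y\to Z\to X$. H. Zhang et al. [2018] study (1) for linear structural equation models. Q. Zhang et al. [2017] show that residual tests can produce excess false discoveries outside the additive noise setting.

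It is also known that independent residuals need not imply conditional independence in general; see, for example, Petersen and Hansen [2020]. Averin et al. [2026] stress that faithfulness must be assumed for the relation that a test actually checks. Our examples show that this issue persists under all the assumptions that Flaxman et al. state for $X,Y,Z$. The product of signs in Section 5.2 is Bernstein's classical device for pairwise independence, used in continuous form by Sejdinovic et al. [2013].

## 3. BACKGROUND

### 3.1. Conditional Independence

Throughout, $X$ and $Y$ are integrable random variables or vectors, and $Z$ is an arbitrary random element. No densities are assumed, and equalities of random variables hold almost surely.

We write $U\perp\!\!\!\perp V\mid W$ if

$$\mathbf E[g(U)|V,W]=\mathbf E[g(U)|W]\quad\text{for all bounded measurable } g.$$

This relation is symmetric in $U$ and $V$. It depends on $V$ only through the $\sigma$-field generated by $(V,W)$. Ordinary independence is the case of constant $W$.

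### 3.2. Causal Graphs

A path in a directed acyclic graph (DAG) is *open given* a vertex set $S$ if each collider on it is an ancestor of a vertex of $S$ and no other interior vertex lies in $S$. Here a vertex counts as its own ancestor. Two vertex sets are *d-separated by* $S$ if no open path joins them [Pearl 2009].

When $S$ is not mentioned, it is empty. An open path is then one without colliders, that is, two directed paths (possibly of length zero) leaving a common vertex. This gives the standard fact that **two sets are d-separated exactly when they have no common ancestor.**

A law is *Markov* to a DAG if every d-separation implies the corresponding conditional independence. It is *faithful* to the DAG if the converse holds.

## 4. THEORETICAL DEVELOPMENT

### 4.1. Conditional Independence through a Single Residual

The assumptions of Flaxman et al. on the observed variables are the following.

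**Markov and Faithfulness.** The law of $(X,Y,Z)$ is Markov and faithful to a DAG $G$ on these three vertices.

**Additive Noise.** If $Z$ causes $X$ in $G$, then $X=f(Z)+\epsilon$ for some $f$ and some $\epsilon\perp\!\!\!\perp Z$. The same holds for $Y$.

Their proof also applies the Markov and faithfulness conditions to a graph containing the residuals. We need only the following part of that assumption.

**Residual Graph.** Possibly after exchanging $(X,A)$ with $(Y,B)$, there is a DAG $H$ whose vertices include $A,B,Y,Z$, with $Y$ and $Z$ parents of $B$, such that

- (i) the joint law is Markov to $H$, and
- (ii) faithfulness holds for the pair $A,B$: if $A\perp\!\!\!\perp B$, then $A$ and $B$ are d-separated in $H$.

They further assume consistent regressors. These are needed to estimate $A$ and $B$ from data, but play no part in (1).

**THEOREM 4.1.**

*(a) Under Markov and Faithfulness and Additive Noise, $X\perp\!\!\!\perp Y\mid Z$ implies $A\perp\!\!\!\perp B$.*

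*(b) Under Residual Graph, $A\perp\!\!\!\perp B$ implies $X\perp\!\!\!\perp Y\mid Z$.*

*Together, the assumptions therefore give (1).*

PROOF. For bounded measurable $g$, the variable $\mathbf E[g(A)|Y,Z]$ is constant exactly when it equals $\mathbf E[g(A)|Z]$ and the latter is constant. Also, $(A,Z)$ and $(X,Z)$ determine each other, so $A\perp\!\!\!\perp Y\mid Z$ is equivalent to $X\perp\!\!\!\perp Y\mid Z$. Hence

$$A\perp\!\!\!\perp(Y,Z)\iff X\perp\!\!\!\perp Y\mid Z\ \text{ and }\ A\perp\!\!\!\perp Z. \tag{3}$$

(a) Let $X\perp\!\!\!\perp Y\mid Z$. By faithfulness, $X$ and $Y$ are not adjacent in $G$ and are not both parents of $Z$. By symmetry, say that $X$ is not a parent of $Z$. Then $X$ is a child of $Z$ or is isolated. So $X=f(Z)+\epsilon$ with $\epsilon\perp\!\!\!\perp Z$, by additive noise or by the Markov condition with $f=0$, respectively. Thus $A=\epsilon-\mathbf E[\epsilon]$ is independent of $Z$, and (3) gives $A\perp\!\!\!\perp(Y,Z)$. Since $B$ is a function of $(Y,Z)$, we get $A\perp\!\!\!\perp B$.

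(b) Let $A\perp\!\!\!\perp B$. By (ii), $A$ and $B$ have no common ancestor in $H$. Every ancestor of $Y$ or $Z$ is an ancestor of $B$, so $A$ and $\{Y,Z\}$ have no common ancestor either. By (i), $A\perp\!\!\!\perp(Y,Z)$, and (3) gives $X\perp\!\!\!\perp Y\mid Z$. □

### 4.2. The Strength of the Assumptions

The Residual Graph assumption asks for nothing beyond what the original proof uses. Each of its three cases appends $B$ as a child of $Y$ and $Z$. The cases differ in where they put $A$:

| Case in Flaxman et al. | Position of $A$ |
|---|---|
| 1. Collider at $Z$ | A new child of $X$ and $Z$ |
| 2. No edge between $X$ and $Z$ | The vertex $X$, shifted by a constant |
| 3. $Z$ causes $X$ | The noise vertex $\epsilon$, a new parent of $X$ |

Each case infers dependence of $A$ and $B$ from their d-connection, which is (ii). Case 3 explicitly invokes the Markov condition for the enlarged graph. In Cases 1 and 2 that condition is inherited from $G$, because the new vertices are childless functions of their parents.

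Our proof never asks where $A$ is placed. It thereby also avoids a gap in Case 2, where the missing edge is taken to make $\mathbf E[X|Z]$ constant. That inference fails for $Y=X+N_1$ and $Z=Y+N_2$ with $X,N_1,N_2$ independent standard normal, since then $\mathbf E[X|Z]=Z/3$.

In both proofs, the reverse implication rests on faithfulness for the residuals. The next result shows that no weaker assumption can take its place.

**PROPOSITION 4.2.** *Suppose that Markov and Faithfulness, Additive Noise, and the equivalence (1) all hold. Then Residual Graph holds.*

PROOF. If $A$ and $B$ are dependent, let $H$ be the complete DAG on $Z,Y,A,B$ in that order. It has no d-separations, so (i) holds, and (ii) is vacuous.

If $A\perp\!\!\!\perp B$, then $X\perp\!\!\!\perp Y\mid Z$ by (1). After a possible exchange of names, the proof of part (a) gives $A\perp\!\!\!\perp(Y,Z)$, and hence $A\perp\!\!\!\perp(Y,Z,B)$. Take the same complete DAG and delete the edges at $A$. Then (ii) holds. The other three vertices are pairwise adjacent, so every d-separation has $\{A\}$ as one side. The corresponding conditional independence follows from $A\perp\!\!\!\perp(Y,Z,B)$, which proves (i). □

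Theorem 4.1 thus covers every distribution that satisfies the original assumptions on $X,Y,Z$ and for which the original conclusion is true.

## 5. EXAMPLES

We now verify that the assumptions on $X,Y,Z$ alone do not give the reverse implication. Both examples are structural equation models with independent additive Gaussian noises, so they are Markov to their graphs. For faithfulness, it suffices to examine each pair of variables, marginally and given the third.

We use the following test. If two variables are independent given the third, their joint density $p$ with the third factors almost everywhere into two terms, each omitting one of the two. The corresponding mixed derivative of $\log p$ therefore vanishes on any open box where $p$ is positive and smooth.

### 5.1. A Common Effect

In Example 1.1,

$$\log p(x,y,z)=\text{const}-\tfrac12\left(x^2+y^2+(z-xy)^2\right).$$

The mixed derivatives in $(x,y)$, $(x,z)$, and $(y,z)$ are $z-2xy$, $y$, and $x$. None vanishes identically, so no pair is independent given the third variable. Moreover, $\mathbf E[Z^2|X]=X^2+1$ and $\mathbf E[Z^2|Y]=Y^2+1$, so $Z$ depends on each of $X$ and $Y$.

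The only independence is $X\perp\!\!\!\perp Y$, so the law is faithful to $X\to Z\leftarrow Y$. Additive Noise holds vacuously. As shown in Example 1.1, $A\perp\!\!\!\perp B$, and so (1) fails.

### 5.2. A Common Cause

The failure persists when $Z$ causes both variables. Let $Z,U,V$ be independent standard normal variables, and set

$$X=Z+U,\qquad Y=Z+\operatorname{sgn}\big(Z(X-Z)\big)+V.$$

The graph is complete, with edges $Z\to X$, $Z\to Y$, and $X\to Y$.

The variable $S=\operatorname{sgn}(ZU)$ is a fair sign given $Z$, and also a fair sign given $U$. Hence $A=U$, $B=S+V$, and the variables $A,B,Z$ are pairwise independent. Since $X=Z+A$ and $Y=Z+B$, Additive Noise holds.

Any two of $X,Y,Z$ have covariance $1$, so no pair is independent. On the box $0<z<1<x$, we have

$$\log p(x,y,z)=\text{const}-\tfrac12\left(z^2+(x-z)^2+(y-z-1)^2\right).$$

The mixed derivatives in $(x,z)$ and $(y,z)$ both equal $1$, which rules out $X\perp\!\!\!\perp Z\mid Y$ and $Y\perp\!\!\!\perp Z\mid X$. Finally,

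$$\operatorname{Cov}(X,Y\mid Z)=\operatorname{sgn}(Z)\,\mathbf E|U|\neq0$$

rules out $X\perp\!\!\!\perp Y\mid Z$. The law is therefore faithful, and (1) fails again.

## 6. CONCLUSION

We proved the residual criterion of Flaxman et al. by showing that each side makes one residual independent of the other two observed variables. The implication that protects a residual test against false rejections needs only the assumptions on the observed variables. The implication that gives the test power needs faithfulness for the residuals themselves. The original proof uses that assumption too, and our examples show that it cannot be dropped.
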